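\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\fq}{\mathfrak q}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Sharp Stability of the R\'enyi-Entropic Isoperimetric Inequality for All Orders Above One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The R\'enyi-entropic isoperimetric inequality bounds from below the product of the R\'enyi entropy power and the R\'enyi--Fisher information of order $\alpha$. In dimensions $n\ge2$, Wu and Yu found its optimal constant for certain orders $\alpha\le2$. For all $n\ge2$ and $1<\alpha<\infty$, we express the optimal constant through a radial differential equation, classify the extremizers, and prove stability with optimal rates for densities $p$ with $p^{\alpha/2}\in H^1$. The relative deficit $\delta$ controls the squared $L^1$ distance to the extremizers, with a constant depending only on $n$. For the squared Hellinger distance, and for the squared distance between the gradients of the $\alpha/2$-th powers, the optimal rate as $\delta\to0$ changes at $\alpha=3$. It is $\delta$ for $\alpha<3$, $\delta\log^2(1/\delta)$ for $\alpha=3$, and $\delta^{(\alpha+1)/(2(\alpha-1))}$ for $\alpha>3$. The stability constants come from compactness and are not explicit.
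\end{abstract}

\section{Introduction}

Let $p$ be a probability density on $\R^n$, with Shannon entropy $h(p)$, entropy power $N(p)=e^{2h(p)/n}$ and Fisher information $I(p)$. Stam's entropic isoperimetric inequality \cite{Stam} reads $N(p)I(p)\ge2\pi en$. For $\alpha\ne1$, the R\'enyi entropy power and the R\'enyi--Fisher information are
\[
N_\alpha(p)=\Big(\int p^\alpha\Big)^{-\frac{2}{n(\alpha-1)}},\qquad
I_\alpha(p)=\frac4\alpha\,\frac{\int|\nabla p^{\alpha/2}|^2}{\int p^\alpha}.
\]
We call $p$ \emph{admissible} if $p^{\alpha/2}\in H^1(\R^n)$. The functional $I_\alpha$ arises by differentiating the R\'enyi entropy along heat flow. Wu and Yu \cite{WY} studied the optimal constant in
\begin{equation}\label{iso}
N_\alpha(p)I_\alpha(p)\ge r_{\alpha,n}.
\end{equation}
They rewrote \eqref{iso} as a Gagliardo--Nirenberg inequality involving $\|\nabla u\|_2$, $\|u\|_2$ and $\|u\|_q$, where $q=2/\alpha$. Using \cite{Nagy,LW}, they settled all orders for $n=1$ and a range of orders $\alpha\le2$ for $n\ge2$. The orders $\alpha\le2$ missing from their table are accessible by known results on ground states \cite{Wei,Kwong,BDS}. The case $\alpha=2$ is the sharp Nash inequality \cite{CL}. For $\alpha>2$ we have $q<1$, so $\|u\|_q$ is not a norm, and the Euler--Lagrange equation is a singular free boundary problem of Alt--Phillips type \cite{AP}.

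We treat all orders $\alpha>1$, and we strengthen \eqref{iso} by bounding the distance from $p$ to the extremizers in terms of the deficit
\[
\delta_\alpha(p)=\frac{N_\alpha(p)I_\alpha(p)}{r_{\alpha,n}}-1 .
\]
Several known stability theorems concern the same family. Quadratic estimates were proved by Bianchi and Egnell \cite{BE} at the Sobolev endpoint $\alpha=(n-2)/n$, by Carlen, Frank and Lieb \cite{CFL} for the subcritical orders $\alpha<1$, and by Dolbeault et al.\ \cite{DEFFL} for $\alpha=1$. Gradient stability with compactly supported extremizers was obtained by Zhang and Zhang \cite{ZZ} and by Gao and Guo \cite{GG}. In the setting of these two works, as described in \cite{GG}, the Lebesgue exponents exceed $1$, which here means $\alpha<2$. The limit $\alpha\to\infty$ is the Faber--Krahn inequality. Its sharp stability is due to Brasco, De Philippis and Velichkov \cite{BDV}; see \cite{AKN} for eigenfunctions and \cite{GMR} for an effective proof. We know of no earlier stability theorem with optimal rates for $2<\alpha<\infty$, and of none that is uniform over $1<\alpha<\infty$.

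\subsection{Our Contributions}

Let $n\ge2$ and $1<\alpha<\infty$, and consider admissible densities.
\begin{enumerate}
\item We determine $r_{\alpha,n}$ and all extremizers in terms of one radial profile (Theorem~\ref{T1}). This removes the restriction $\alpha\le2$ of \cite{WY}.
\item We prove that the deficit controls the squared $L^1$ distance to the extremizers, with one constant $C_n$ for all these orders (Theorem~\ref{T2}).
\item We find the optimal small-deficit rates for the Hellinger and gradient distances (Theorem~\ref{T3}). The quadratic gradient estimate of Bianchi--Egnell type holds for $2/3<q<2$ and is false for $0<q\le2/3$.
\end{enumerate}
Table~\ref{tab} lists the rates. Theorem~\ref{T4} shows that none can be improved.

\begin{table}[h]
\centering
\caption{Optimal rates as $\delta=\delta_\alpha(p)\to0$, for $n\ge2$}\label{tab}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|}\hline
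Order & Squared $L^1$ distance & Squared Hellinger and gradient distances\\\hline\hline
$1<\alpha<3$ & $\delta$ & $\delta$\\\hline
$\alpha=3$ & $\delta$ & $\delta\log^2(1/\delta)$\\\hline
$3<\alpha<\infty$ & $\delta$ & $\delta^{(\alpha+1)/(2(\alpha-1))}$\\\hline
\end{tabular}
\end{table}

We follow the scheme of \cite{BE}, which combines compactness with a linearized problem. Since the gradient estimate fails for $\alpha\ge3$, the linearization cannot be carried out in $H^1$. Our main tool is an exact identity (Lemma~\ref{Lid}) that writes the deficit as the square of a nonlinear first-order expression, plus a remainder bounded by a squared $L^2$ distance. The singular term in that expression is dissipative along outward rays, which controls arbitrary competitors near the free boundary. Completing a square in this way is a calibration argument. Hensel and Laux \cite{HL} used a calibration for the quantitative isoperimetric inequality.

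\subsection{Organization}

Section~\ref{S2} identifies the constant and the extremizers. Section~\ref{S3} proves stability uniformly in the order. Section~\ref{S4} treats the Hellinger and gradient distances and the optimality of all rates. Section~\ref{S5} contains closing remarks, and the Appendix states the known results we use.

\section{R\'enyi-entropic isoperimetric inequality for all orders above one}\label{S2}

Throughout, $n\ge2$, $m=n-1$, $r=|x|$ and $\hat x=x/r$. Radial functions are identified with their profiles. We use the parameter $\gamma=1/\alpha$ and also allow $\gamma=0$, with the convention $t^0=\mathbf 1_{\{t>0\}}$. For $\gamma\in[0,1)$ put
\[
\kappa=\frac{n(1-\gamma)}2,\qquad \tau=\frac{\kappa+\gamma}{\kappa+1}<1,\qquad
D(u)=\int|\nabla u|^2,\quad L(u)=\int u^2,\quad M(u)=\int u^{2\gamma}.
\]
Let $\cA_\gamma$ consist of the nonnegative $u\in H^1(\R^n)$ with $0<M(u)<\infty$, and set
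\[
\cQ_\gamma=\frac DL\Big(\frac{M}{L^\gamma}\Big)^{1/\kappa},\qquad S_\gamma=\inf_{\cA_\gamma}\cQ_\gamma .
\]
The quotient is invariant under the \emph{symmetries} $u\mapsto Au(\lambda\,\cdot+y)$, where $A,\lambda>0$ and $y\in\R^n$. These allow us to prescribe $L$ and $M$, or alternatively $D/M$ and $L/M$. If $\gamma>0$ and $p=u^{2\gamma}/M(u)$, then $N_\alpha(p)I_\alpha(p)=4\gamma\cQ_\gamma(u)$. Hence $r_{\alpha,n}=4\gamma S_\gamma$.

If $L(u)=1$, monotonicity of R\'enyi entropy in the order gives
\begin{equation}\label{stam}
\cQ_\gamma(u)=\tfrac14N_\gamma(u^2)I(u^2)\ge\tfrac14N(u^2)I(u^2)\ge\tfrac12\pi en .
\end{equation}
So $\pi en/2\le S_\gamma\le S_0<\infty$. The equality in \eqref{stam} also identifies \eqref{iso} with the inequality of Bobkov and Roberto \cite{BR} of order $1/\alpha$. The definition of $S_\gamma$ and Young's inequality give
\begin{equation}\label{young}
L^\tau\le(D/S_\gamma)^{\frac\kappa{\kappa+1}}M^{\frac1{\kappa+1}}\le\frac{\kappa D/S_\gamma+M}{\kappa+1}.
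\end{equation}

\begin{thm}\label{T1}
Let $n\ge2$, $1<\alpha<\infty$ and $\gamma=1/\alpha$. There is exactly one pair consisting of $R\in(0,\infty)$ and a positive $U\in C^2[0,R)$ such that
\begin{equation}\label{ode}
U''+\frac mrU'+U=\gamma U^{2\gamma-1},\qquad U'(0)=0,\qquad U(R-)=0,
\end{equation}
and $U'(R-)=0$. Extend $U$ by zero. Then
\[
r_{\alpha,n}=4\gamma\kappa(\kappa+\gamma)^{-1-\gamma/\kappa}M(U)^{2/n}.
\]
The extremizers of \eqref{iso} are exactly the densities $\lambda^nU(\lambda x+y)^{2\gamma}/M(U)$ with $\lambda>0$ and $y\in\R^n$. Moreover $\alpha r_{\alpha,n}\to4j^2|B_1|^{2/n}$ as $\alpha\to\infty$, where $j$ is the first positive zero of the Bessel function $J_{n/2-1}$.
\end{thm}

The methods of this section are established ones. General existence and uniqueness theories for equations like \eqref{ode} are developed in \cite{GST,PS}. We give direct proofs because we also need continuity in $\gamma$ down to $\gamma=0$. They use concentration-compactness \cite{Lions} and the Pohozaev method of Shioji and Watanabe \cite{SW}.

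\begin{lem}\label{Lcomp}
Let $\gamma_k\to\gamma\in[0,1)$ and $u_k\in\cA_{\gamma_k}$, with $\cQ_{\gamma_k}(u_k)/S_{\gamma_k}\to1$. Suppose that $L(u_k)$ and $M(u_k)=\int u_k^{2\gamma_k}$ have positive finite limits. Then $S_{\gamma_k}\to S_\gamma$. After translations, a subsequence converges in $H^1$ to a minimizer $u$ of $\cQ_\gamma$ with $M(u)=\lim M(u_k)$.
\end{lem}

\begin{IEEEproof}
We may assume that $L(u_k)=M(u_k)=1$ and $S_{\gamma_k}\to S$, so that $D(u_k)\to S$. Testing with the truncations $\min\{(v-1/i)_+,i\}$ of any $v\in\cA_\gamma$ shows that $S\le S_\gamma$.

For small $\eta>0$ we have $\int_{\{u_k\le\eta\}}u_k^2\le\eta^{2-2\gamma_k}\le1/2$. By the H\"older and Sobolev inequalities, $|\{u_k>\eta\}|$ is bounded below. Lemma~\ref{Lknown}(i) then lets us assume that $u_k\to u\ne0$ weakly in $H^1$, in $L^2_{\rm loc}$, and almost everywhere.

Choose $\rho_k\to\infty$ with $\|u_k-u\|_{L^2(B_{3\rho_k})}\to0$. Take cutoffs $0\le\chi_1,\chi_2\le1$ with gradients $O(1/\rho_k)$ and disjoint supports, such that $\chi_1=1$ on $B_{\rho_k}$ and $\chi_2=1$ outside $B_{3\rho_k}$. Then $L(\chi_1u_k)\to L(u)$ and $L(\chi_2u_k)\to1-L(u)$. Also $\sum_iM(\chi_iu_k)\le1$ and $\sum_iD(\chi_iu_k)\le S+o(1)$. Adding \eqref{young} for the two pieces gives
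\[
L(u)^\tau+(1-L(u))^\tau\le1 .
\]
Since $\tau<1$ and $u\neq0$, we get $L(u)=1$. Fatou's lemma gives $M(u)\le1$, also when $\gamma=0$, and $D(u)\le S\le S_\gamma$. Since $\cQ_\gamma(u)\ge S_\gamma$, these are all equalities.
\end{IEEEproof}

For a solution of \eqref{ode}, let $E=U'^2+U^2-U^{2\gamma}$. Then
\begin{equation}\label{energy}
E'=-\frac{2m}rU'^2 .
\end{equation}

\begin{lem}\label{Lprof}
For each $\gamma\in[0,1)$, problem \eqref{ode} with $E(R-)=0$ has a unique positive solution $(R,U)$ with $R<\infty$. It satisfies $U'<0$ on $(0,R)$ and
\begin{equation}\label{norm}
D(U)=\kappa M(U),\qquad L(U)=(\kappa+\gamma)M(U).
\end{equation}
Up to symmetries, $U$ is the only minimizer of $\cQ_\gamma$.
\end{lem}

\begin{IEEEproof}
\emph{Step 1: Minimizers.} A minimizer exists by Lemma~\ref{Lcomp}. Take any minimizer $u$, scale it to satisfy \eqref{norm}, and let $U$ be its symmetric decreasing rearrangement. Then $U$ is a minimizer with the same $D$, $L$ and $M$. Write $\{U>0\}=B_R$ with $R\le\infty$.

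By \eqref{norm}, the first variation of $\log\cQ_\gamma$ at $U$ is that of $D-L+M$ divided by $\kappa M(U)$. Variations in $C_c^\infty(B_R)$ give $\Delta U+U=\gamma U^{2\gamma-1}$ in $B_R$. There $U$ is locally bounded below, and hence smooth. By \eqref{energy},
\[
(r^nE)'=r^m\big[(2-n)U'^2+nU^2-nU^{2\gamma}\big].
\]
Since $(2-n)D+nL-nM=0$ by \eqref{norm}, integration gives $E(R-)=0$. Thus $E\ge0$. Where $U<1$, this means $(U^{1-\gamma})'\le-(1-\gamma)\sqrt{1-U^{2-2\gamma}}$. Hence $R<\infty$, and $U(R-)=0$ because $U\in H^1$.

At an interior zero of $U'\le0$ we would also have $U''=0$, and $U$ would be constant. So $U'<0$ on $(0,R)$. By Lemma~\ref{Lknown}(ii), $u$ is a translate of $U$.

\emph{Step 2: Uniqueness.} For $\gamma=0$ the equation is linear, and $U'(R-)=-1$ fixes the solution. Let $\gamma>0$. Put $\lambda=2m/(1+\gamma)$, $\nu=\gamma\lambda$ and $\mu=\lambda(n-\nu)/2>0$. For any solution define
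\[
J=r^\nu E+\lambda r^{\nu-1}UU'+\mu r^{\nu-2}U^2 .
\]
Differentiation gives $J'=r^{\nu-3}[\mu(\nu-2)-(1-\gamma)\lambda r^2]U^2$, and $J(R-)=0$. If $\nu\le2$, then $J$ decreases. If $\nu>2$, then $J(0)=0$, and $J$ first increases and then decreases. In both cases $J>0$ on $(0,R)$.

Suppose that there are two distinct solutions. Their initial values differ, say $U_2(0)>U_1(0)$. On $[0,R_*)$, where $R_*=\min\{R_1,R_2\}$, let $\rho=U_2/U_1$. Then
\begin{equation}\label{wr}
(r^mU_1^2\rho')'=\gamma r^mU_1U_2\big(U_2^{2\gamma-2}-U_1^{2\gamma-2}\big).
\end{equation}
The function $T=\rho^2J_1-J_2$ satisfies $T'=2\rho\rho'J_1$. Also $T(0+)=0$, because the terms containing $\mu$ cancel.

By \eqref{wr}, $\rho'<0$ near $0$, and $\rho<1$ at a first positive zero of $\rho'$. At such a zero we would have both $T<0$ and $T=r^\nu U_1^{2\gamma}(\rho^{2\gamma}-\rho^2)>0$. So $\rho'<0$ throughout, and $T(R_*-)<0$. But boundedness of $\rho$ forces $R_*=R_2$, and $T\ge-J_2\to0$ at $R_2$. This is a contradiction.
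\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{T1}]
For $\gamma>0$, the condition $E(R-)=0$ means $U'(R-)=0$. By \eqref{norm},
\begin{equation}\label{S}
S_\gamma=\kappa(\kappa+\gamma)^{-1-\gamma/\kappa}M(U)^{2/n}.
\end{equation}
So Lemma~\ref{Lprof} gives everything but the limit. For $\gamma=0$ we have $R=j$ and $S_0=|B_j|^{2/n}$. Finally, $S_\gamma$ is continuous by Lemma~\ref{Lcomp}.
\end{IEEEproof}

\section{Stability uniformly in the order}\label{S3}

\begin{thm}\label{T2}
For each $n\ge2$ there is $C_n<\infty$ with the following property. For every $\alpha\in(1,\infty)$ and every admissible $p$, there is an extremizer $p_*$ with $N_\alpha(p_*)=N_\alpha(p)$ and
\begin{equation}\label{main}
\|p-p_*\|_1^2+\frac{\|p^{\alpha/2}-p_*^{\alpha/2}\|_2^2}{\|p_*^{\alpha/2}\|_2^2}\le C_n\,\delta_\alpha(p).
\end{equation}
\end{thm}

No moment, symmetry or smallness assumption is imposed on $p$. In the next three subsections we fix $\gamma_0<1$ and let $\gamma\in[0,\gamma_0]$. Unless indicated otherwise, constants depend only on $n$ and $\gamma_0$. We write $d=R-r$ and $\cE=D-L+M$.

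\subsection{An identity for the deficit}

\begin{lem}\label{Lbd}
If $\gamma_k\to\gamma$, then the corresponding profiles satisfy $R_k\to R$ and $U_k\to U$ in $H^1(\R^n)$ and in $C^2_{\rm loc}(B_R)$. We have $R\ge\pi/2$, and there is $\ell\in(0,1/4)$, independent of $\gamma$, such that for $0<d\le2\ell$,
\begin{equation}\label{bd}
U^{1-\gamma}\asymp d,\qquad 1\le\zeta:=-U'U^{-\gamma}=1+\frac{m}{(1+\gamma)r}U^{1-\gamma}+O(d^2).
\end{equation}
\end{lem}

\begin{IEEEproof}
The Poincar\'e inequality in a slab and $D(U)\le L(U)$ give $R\ge\pi/2$. Let $d\le1/(4m)$, so that $r\ge1$. For $t\ge r$ we have $U'(t)^2\le E(r)+U(r)^{2\gamma}$. Integrating \eqref{energy} therefore gives $0\le E\le4md\,U^{2\gamma}$. Now
\[
\zeta^2=1+EU^{-2\gamma}-U^{2-2\gamma},\qquad (U^{1-\gamma})'=-(1-\gamma)\zeta .
\]
These give, in turn, $\zeta^2\le1+4md$, then $U^{1-\gamma}\le2d$, then $\zeta=1+O(d)$ and $U^{1-\gamma}\asymp d$. Consequently
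\[
E(r)=2m\int_r^R\frac{\zeta}{t}\,U^\gamma|U'|\,dt=\frac{2m}{1+\gamma}\Big(\frac1r+O(d)\Big)U(r)^{1+\gamma},
\]
which proves the expansion of $\zeta$.

By \eqref{norm}, \eqref{S} and the continuity of $S_\gamma$, the values of $D,L,M$ at $U_k$ converge to those at $U$. By Lemmas~\ref{Lcomp} and~\ref{Lprof}, translates of $U_k$ converge to $U$ in $L^2$. Rearrangement is an $L^2$ contraction, so $U_k\to U$ in $L^2$, and then in $H^1$. By monotonicity the convergence is also pointwise for $r>0$. This gives $\liminf R_k\ge R$. Since $U_k(R)\to0$, the bound $U_k^{1-\gamma_k}\asymp R_k-r$ near $R_k$ gives $\limsup R_k\le R$. Interior elliptic estimates give convergence in $C^2_{\rm loc}(B_R)$.

In particular $R$ is bounded on $[0,\gamma_0]$. The expansion then gives $\zeta\ge1$ if $\ell$ is small.
\end{IEEEproof}

Fix a smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,-2\ell]$ and $1$ on $[-\ell,\infty)$. Define
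\[
a(r)=\chi(r-R),\qquad
b(r)=\begin{cases}-U'/U-aU^{\gamma-1},&r<R,\\[2pt] m/((1+\gamma)r),&r\ge R.\end{cases}
\]
For $u\in\cA_\gamma$ put
\[
F=\nabla u+(au^\gamma+bu)\hat x,\qquad w=u-U,\qquad z=u^\gamma-U^\gamma .
\]
The field $F$ vanishes when $u=U$. Using also $|t^\gamma-1|\le|t-1|$, we get
\begin{equation}\label{F}
F=\nabla w+(az+bw)\hat x\quad\text{in }\R^n,\qquad |z|\le U^{\gamma-1}|w|\quad\text{in }B_R .
\end{equation}

\begin{lem}\label{Lid}
The function $b$ is uniformly bounded, and $b\ge0$ for $r\ge R-\ell$. For every $u\in\cA_\gamma$,
\begin{equation}\label{id}
\cE(u)-\cE(U)=\int|F|^2+\int\cR(x,u(x))\,dx,\qquad |\cR(x,t)|\le C(t-U(x))^2 .
\end{equation}
Here $\cR(x,t)=\Psi(x,t)-\Psi(x,U(x))$ for $t\ge0$, where
\begin{gather*}
\Psi(x,t)=(1-a^2)t^{2\gamma}+c_1t^{1+\gamma}-c_2t^2,\\
c_1=\frac{2\dv(a\hat x)}{1+\gamma}-2ab,\qquad c_2=1+b^2-\dv(b\hat x).
\end{gather*}
\end{lem}

\begin{IEEEproof}
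Taking the divergence of $\nabla U=-(aU^\gamma+bU)\hat x$ in $B_R$ gives
\[
\Delta U=\gamma a^2U^{2\gamma-1}+[(1+\gamma)ab-\dv(a\hat x)]U^\gamma+[b^2-\dv(b\hat x)]U .
\]
Hence
\begin{equation}\label{crit}
\tfrac12\partial_t\Psi(x,U)=\gamma U^{2\gamma-1}-U-\Delta U=0\quad\text{in }B_R .
\end{equation}

We bound the coefficients in three regions. For $r\le R-\ell$, the functions $1/U,b,c_1,c_2$ are uniformly bounded by Lemma~\ref{Lbd}; note that $b\hat x=-\nabla U/U$ near the origin. For $R-\ell<r<R$ we have $a=1$, and \eqref{bd} gives
\[
0\le b=(\zeta-1)U^{\gamma-1}=\frac m{(1+\gamma)r}+O(d).
\]
So $c_1=O(d)$ there, and \eqref{crit} gives $c_2=\frac{1+\gamma}2c_1U^{\gamma-1}=O(1)$. For $r>R$ we have $a=1$ and $c_1=0$, and $c_2$ is bounded.

It follows that $b$ is continuous at $R$ and that $b\hat x$ is bounded and Lipschitz. Since $u^{1+\gamma}$ and $u^2$ belong to $W^{1,1}$, we may expand $|F|^2$ and integrate the cross terms by parts. The result is $\cE(u)=\int|F|^2+\int\Psi(x,u)$. Subtracting the same formula for $U$ gives the identity.

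For $\mu\in[0,2]$ and $t\ge0$ we have $|t^\mu-1-\mu(t-1)|\le(t-1)^2$. Indeed, by Taylor's formula the ratio of the two sides is largest at $t=0$, where it is $|\mu-1|$. Together with \eqref{crit}, this gives in $B_R$
\[
|\cR(x,t)|\le\big[(1-a^2)U^{2\gamma-2}+|c_1|U^{\gamma-1}+|c_2|\big](t-U)^2 .
\]
The bracket is bounded. Outside $B_R$ we have $\cR=-c_2t^2$.
\end{IEEEproof}

\subsection{The linearized problem}

On $B_R$ let $g=\gamma aU^{\gamma-1}+b$ and $W=\frac12\partial_t^2\Psi(x,U)$. By \eqref{id}, $W$ is bounded. Define
\[
\fq(\varphi)=\int_{B_R}\big(|\nabla\varphi+g\varphi\hat x|^2+W\varphi^2\big)
\]
on the space $\cD$ of all $\varphi\in L^2(B_R)\cap H^1_{\rm loc}(B_R)$ with $\nabla\varphi+g\varphi\hat x\in L^2(B_R)$. We give $\cD$ the graph norm and write $\fq(\cdot,\cdot)$ for the bilinear form. No boundary condition is imposed.

\begin{lem}\label{Lnd}
If $\varphi\in\cD$ is orthogonal in $L^2$ to $U,\partial_1U,\dots,\partial_nU$ and $\fq(\varphi)\le0$, then $\varphi=0$.
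\end{lem}

Step 1 below varies $U^{1-\gamma}$, the usual variable for second variations of the Alt--Phillips functional \cite{KS,CT}. Step 3 adapts the oscillation argument of \cite{CGNT,FL}.

\begin{IEEEproof}
\emph{Step 1: A lower bound on $\cD$.} If $\psi=U^\gamma\phi$, then
\[
\nabla\psi+g\psi\hat x=U^\gamma\big(\nabla\phi+(1-\gamma)b\phi\hat x\big).
\]
So the norm of $\psi$ in $\cD$ is equivalent to that of $\phi$ in $H^1(B_R,U^{2\gamma}dx)$. The weight is radially nonincreasing, so $\phi(\lambda\,\cdot)\to\phi$ in this space as $\lambda\uparrow1$. Hence the functions $U^\gamma\phi$ with $\phi\in C_c^\infty(\R^n)$ are dense in $\cD$.

Fix such a $\phi$. Let $V=U^{1-\gamma}$ in $B_R$ and $V=(1-\gamma)(R-r)$ outside, and put
\[
u_t=\big(V+(1-\gamma)t\phi\big)_+^{1/(1-\gamma)} .
\]
In $B_R$ its field is $F=tu_t^\gamma(\nabla\phi+(1-\gamma)b\phi\hat x)$. Outside $B_R$, $F$ is $O(t)$ and is supported on a set of measure $O(t)$. Also $(u_t-U)/t\to\psi\mathbf 1_{B_R}$ boundedly and almost everywhere as $t\downarrow0$. So \eqref{id} gives $t^{-2}(\cE(u_t)-\cE(U))\to\fq(\psi)$.

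The first inequality in \eqref{young} is an equality at $U$. With \eqref{norm}, this gives for every $u\in\cA_\gamma$
\[
\cE(u)\ge(\kappa+1)(D/\kappa)^{\frac\kappa{\kappa+1}}M^{\frac1{\kappa+1}}-L\ge(\kappa+1)M(U)\Big(\frac{L}{L(U)}\Big)^\tau-L .
\]
As a function of $L$, the last expression has value $\cE(U)$ and derivative $0$ at $L(U)$. Applying this to $u_t$ and using density, we obtain
\begin{equation}\label{semi}
\fq(\psi)+C\Big(\int U\psi\Big)^2\ge0\qquad(\psi\in\cD).
\end{equation}

Let $\cK=\{f\in\cD:\int Uf=0,\ \fq(f)=0\}$. The Cauchy--Schwarz inequality for the form in \eqref{semi} shows that $\fq(f,\psi)=0$ for $f\in\cK$ and $\psi\in\cD$. On $C_c^\infty(B_R)$, the form $\fq$ is half the second variation of $\cE$, by \eqref{id}. So each $f\in\cK$ is a smooth solution of
\[
\cL f:=-\Delta f-f+\gamma(2\gamma-1)U^{2\gamma-2}f=0\quad\text{in }B_R .
\]

\emph{Step 2: Nonradial components.} Expand $\varphi$ in orthonormal spherical harmonics. The form $\fq$ splits over the components $f(r)Y(\hat x)$, each of which is orthogonal to $U$. By \eqref{semi} and $\fq(\varphi)\le0$, each component lies in $\cK$.

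If $Y$ has degree at least $2$ and $f\ne0$, replacing $Y$ by a normalized harmonic of degree $1$ strictly lowers $\fq$. This contradicts \eqref{semi}. If $Y$ has degree $1$, then $f$ and $U'$ solve the same radial equation and are regular at $0$, so they are proportional. These components vanish by orthogonality to the $\partial_iU$.

\emph{Step 3: The radial component.} Suppose that $0\ne f\in\cK$ is radial. If $\gamma=0$, then $\cL f=0$ makes $f$ a multiple of $U$, which is impossible.

Let $\gamma>0$. We have $\nabla U+gU\hat x=-(1-\gamma)aU^\gamma\hat x$, so $U\in\cD$. For $\psi=U^\gamma\phi$ with $\phi$ Lipschitz, integrate by parts on $B_\rho$ and let $\rho\uparrow R$. The boundary term is $O(U(\rho)^{2\gamma})$, so
\[
\fq(\psi,U)=\int_{B_R}\psi\,\cL U=-2\gamma(1-\gamma)\int_{B_R}U^{2\gamma-1}\psi .
\]
Applied to $|\psi|$, this gives $\int U^{2\gamma-1}|\psi|\le C_\gamma\|\psi\|_{\cD}$. The formula therefore extends to all of $\cD$. Hence
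\begin{equation}\label{orth}
\int_{B_R}Uf=\int_{B_R}U^{2\gamma-1}f=0 .
\end{equation}

In particular $f$ changes sign. Its zeros are simple, and $f(0)\ne0$. Suppose that it has two zeros $r_1<r_2<R$. The form $\fq$ vanishes on the span of $f\mathbf 1_{\{r<r_1\}}$ and $f\mathbf 1_{\{r_1<r<r_2\}}$. Some nonzero element of this span is orthogonal to $U$, and so lies in $\cK$. It solves the radial equation and vanishes on $(r_2,R)$, which is impossible.

Thus $f$ has exactly one zero $r_1$. Since $U$ is strictly decreasing, $fU\,(U^{2\gamma-2}-U(r_1)^{2\gamma-2})$ has one sign and is not identically zero. This contradicts \eqref{orth}.
\end{IEEEproof}

\subsection{Estimates along rays}

\begin{lem}\label{Lray}
Let $u\in\cA_\gamma$ and $\varepsilon^2=\|w\|_2^2+\|F\|_2^2$. Then, for $0<\eta<\ell/2$,
\[
\int_{B_R}|z|\le C\varepsilon,\qquad \int_{\{r>R-\eta\}}w^2\le C\eta\varepsilon^2+C_\eta\varepsilon^{2/\tau}.
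\]
\end{lem}

\begin{IEEEproof}
By averaging, we can choose $r_0\in(R-\ell,R-\ell/2)$ such that
\begin{equation}\label{beta}
\beta(\sigma)^2:=w(r_0\sigma)^2+\int_{r_0}^\infty(|F|^2+w^2)(r\sigma)\,r^mdr
\quad\text{satisfies}\quad\int_{\mathbb S^{n-1}}\beta^2\le C\varepsilon^2 .
\end{equation}
For almost every $\sigma$, the function $r\mapsto u(r\sigma)$ is locally absolutely continuous and $\int_{r_0}^\infty u^{2\gamma}r^mdr<\infty$. On such a ray, \eqref{F} gives for $r>r_0$
\begin{equation}\label{ray}
w'+z=G:=F\cdot\hat x-bw .
\end{equation}
Since $z\operatorname{sgn}w=|z|$, we have $|w|'+|z|\le|G|$. Therefore
\begin{equation}\label{diss}
\sup_{[r_0,R+1]}|w|+\int_{r_0}^{R+1}|z|\,dr\le C\beta .
\end{equation}
In $B_{r_0}$ we have $|z|\le C|w|$, so the first assertion follows. Estimate \eqref{diss} also bounds the integral of $w^2$ over $\{R-\eta<r<R+2\eta\}$ by $C\eta\varepsilon^2$.

For $r>R$, equation \eqref{ray} reads $u'+u^\gamma=G$. Multiply by $u^\gamma r^m$ and integrate by parts from $\rho\in[R,R+1]$ to get
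\[
\int_\rho^\infty u^{2\gamma}r^mdr\le\rho^mu(\rho\sigma)^{1+\gamma}+\int_\rho^\infty(|G|+mu)u^\gamma r^mdr .
\]
By Young's inequality,
\begin{equation}\label{ext}
\int_\rho^\infty u^{2\gamma}r^mdr\le C\big(u(\rho\sigma)^{1+\gamma}+\beta^2\big).
\end{equation}
By \eqref{diss}, $\int_R^{R+1}u^{1+\gamma}dr\le C\beta^2$. Averaging \eqref{ext} over $\rho\in(R,R+\eta)$ and over $\sigma$ gives $\int_{\{r>R+\eta\}}u^{2\gamma}\le C\varepsilon^2/\eta$. The same bound holds for the integral of $|\nabla u|^2$, because $|\nabla u|\le|F|+u^\gamma+Cu$.

Finally, apply \eqref{young} to $u$ times a cutoff that vanishes for $r\le R+\eta$ and equals $1$ for $r\ge R+2\eta$. This gives $\int_{\{r>R+2\eta\}}u^2\le C_\eta\varepsilon^{2/\tau}$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{T2}}

Call $u\in\cA_\gamma$ \emph{normalized} if $L(u)=L(U)$, $M(u)=M(U)$, and $\|u-U\|_2\le\|u(\cdot+y)-U\|_2$ for all $y$. Every $u\in\cA_\gamma$ can be normalized by a symmetry. Indeed, $y\mapsto\int u\,U(\cdot-y)$ is $C^1$, nonnegative and vanishes at infinity, so it attains its maximum. For normalized $u$ and $\delta=\cQ_\gamma(u)/S_\gamma-1$,
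\begin{equation}\label{nz}
\cE(u)-\cE(U)=D(u)-D(U)=\delta D(U),\qquad \int w\,\partial_iU=0,\qquad 2\int wU=-\|w\|_2^2 .
\end{equation}

\begin{prop}\label{P}
For all $\gamma\in[0,1)$ and all normalized $u\in\cA_\gamma$, we have $\|w\|_2^2\le C_nL(U)\,\delta$.
\end{prop}

\begin{IEEEproof}
Otherwise there are $\gamma_k\to\gamma\in[0,1]$ and normalized $u_k$ with $\delta_kL(U_k)/t_k^2\to0$, where $t_k=\|w_k\|_2>0$. Since $t_k^2\le2L(U_k)$, we have $\delta_k\to0$. Put $\varphi_k=w_k/t_k$. We pass to subsequences without comment.

\emph{Case $\gamma<1$.} Lemmas~\ref{Lcomp}--\ref{Lbd} give $t_k\to0$. By \eqref{id} and \eqref{nz}, $\|F_k\|_2\le Ct_k$. By \eqref{F}, $\varphi_k$ is bounded in $H^1(B_\rho)$ for each $\rho<R$. Lemma~\ref{Lray} gives
\[
\limsup_k\int_{\{r>R_k-\eta\}}\varphi_k^2\le C\eta .
\]
Hence $\varphi_k\to\varphi$ in $L^2(\R^n)$, almost everywhere, and weakly in $H^1_{\rm loc}(B_R)$. The limit vanishes outside $B_R$ and has norm $1$. By \eqref{nz}, it is orthogonal to $U$ and to the $\partial_iU$.

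Almost everywhere in $B_R$ we have $z_k/t_k\to\gamma U^{\gamma-1}\varphi$ and $\cR_k(x,u_k)/t_k^2\to W\varphi^2$. The bound on $z_k$ in \eqref{F} makes the first convergence hold in $L^2_{\rm loc}(B_R)$. So $F_k/t_k\to\nabla\varphi+g\varphi\hat x$ weakly in $L^2_{\rm loc}(B_R)$, and $\varphi\in\cD$. The bound $|\cR_k|/t_k^2\le C\varphi_k^2$ gives $t_k^{-2}\int_{\R^n}\cR_k\to\int_{B_R}W\varphi^2$. Dividing \eqref{id} by $t_k^2$, we obtain $\fq(\varphi)\le0$. This contradicts Lemma~\ref{Lnd}.

\emph{Case $\gamma=1$.} Compose $u_k$ and $U_k$ with $x\mapsto x/\sqrt{1-\gamma_k}$, and keep the same notation. The ratio $\delta_kL(U_k)/t_k^2$ is unchanged. By \eqref{stam} and a Gaussian test function, $S_{\gamma_k}\to\pi en/2$. Then \eqref{norm} and \eqref{S} give, for the dilated functions,
\[
D(U_k)/L(U_k)\to n/2,\qquad L(U_k)\to\pi^{n/2}e^{n-1}.
\]
The same limits hold for $u_k$. They are the values for $\Phi(x)=e^{(n-1-|x|^2)/2}$. By \eqref{stam} and Lemma~\ref{Lknown}(iii), translates of both $u_k$ and $U_k$ converge to $\Phi$ in $L^2$. As in Lemma~\ref{Lbd}, $U_k\to\Phi$ in $H^1$. By normalization, $t_k\to0$. Thus $v_k:=\max\{u_k,U_k\}\to\Phi$ in $L^2$ and almost everywhere.

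Let $f_k(t)=(t^{2\gamma_k}-t^2)/(1-\gamma_k)$. For large $k$ we have $2\Delta U_k=f_k'(U_k)$ on all of $\R^n$. Also $\int f_k(u_k)=\int f_k(U_k)$. Hence
\[
\delta_kD(U_k)=\int\big[|\nabla w_k|^2+f_k(u_k)-f_k(U_k)-f_k'(U_k)w_k\big].
\]
The inequality $y-1\ge\log y$ gives
\[
\tfrac12f_k''(t)=\frac{\gamma_k(2\gamma_k-1)t^{2\gamma_k-2}-1}{1-\gamma_k}\ge\frac{\log(\gamma_k(2\gamma_k-1))}{1-\gamma_k}-2\log t ,
\]
and the last fraction tends to $-3$. By Taylor's formula,
\begin{equation}\label{log}
\int|\nabla\varphi_k|^2+2\int\varphi_k^2\log^-v_k\le3+o(1)+2\int\varphi_k^2\log^+v_k .
\end{equation}
Since $|\log^+y-\log^+y'|^n\le C|y-y'|^2$, the functions $\log^+v_k$ converge in $L^n$ to the bounded function $\log^+\Phi$. The embedding $H^1\subset L^{2n/(n-1)}$ now shows that both terms on the left of \eqref{log} are bounded.

In particular $\int_{\{v_k\le\eta\}}\varphi_k^2\le C/\log(1/\eta)$ for $0<\eta<1$. The set $\{v_k>\eta,\ \Phi\le\eta/2\}$ has measure tending to $0$, and $\{\Phi>\eta/2\}$ is a ball. So $\varphi_k\to\varphi$ in $L^2(\R^n)$ and almost everywhere. The limit has norm $1$ and is orthogonal to $\Phi$ and to the $\partial_i\Phi$. Fatou's lemma in \eqref{log} gives
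\[
\int\big(|\nabla\varphi|^2+|x|^2\varphi^2\big)\le n+2 .
\]
But $-\Delta+|x|^2\ge n+4$ on the orthogonal complement of $\Phi,\partial_1\Phi,\dots,\partial_n\Phi$. This is a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{T2}]
The statement is invariant under translations and dilations. We may therefore take $p=u^{2\gamma}/M(U)$ with $u$ normalized, and $p_*=U^{2\gamma}/M(U)$. These have the same R\'enyi entropy. Proposition~\ref{P} bounds the second term of \eqref{main}. For the first, equality of the masses gives
\[
\|p-p_*\|_1=\frac2{M(U)}\int_{B_R}(U^{2\gamma}-u^{2\gamma})_+ .
\]

If $\gamma\le3/4$, then \eqref{id}, \eqref{nz} and Proposition~\ref{P} give $\varepsilon^2\le C_n\delta$. The integrand is at most $2U^\gamma|z|$, so Lemma~\ref{Lray} concludes the proof.

If $\gamma>3/4$, the integrand is at most $2\gamma U^{2\gamma-1}|w|$ by convexity. Multiplying \eqref{ode} by $U^{2\gamma-1}$ and integrating by parts gives $\gamma\int U^{4\gamma-2}\le M(U)$. So $\|p-p_*\|_1^2\le16\|w\|_2^2/M(U)$. Since $L(U)/M(U)=\kappa+\gamma\le n/2$, Proposition~\ref{P} concludes the proof.
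\end{IEEEproof}

\begin{rem}
The argument includes $\gamma=0$, where it gives $|\{u>0\}\triangle B_R|^2+\|u-U\|_2^2\le C_n\delta$ for normalized $u$. For the first Dirichlet eigenfunction of a bounded connected open set, this recovers the quantitative Faber--Krahn inequalities of \cite{BDV,AKN}.
\end{rem}

\section{Hellinger and gradient distances}\label{S4}

In this section $\alpha$ is fixed, and constants may depend on $\alpha$ and $n$. Define $\omega_\alpha(0)=0$ and, for $\delta>0$,
\[
\omega_\alpha(\delta)=\begin{cases}\delta,&1<\alpha<3,\\ \delta\log^2(2+1/\delta),&\alpha=3,\\ \delta^{\frac{\alpha+1}{2(\alpha-1)}},&3<\alpha<\infty.\end{cases}
\]
This function is increasing. Put $s=2/(\alpha-1)=2\gamma/(1-\gamma)$. By \eqref{bd}, the extremal density vanishes like $d^s$ at the boundary of its support. The threshold $\alpha=3$ corresponds to $s=1$, where the Hardy inequality with weight $d^s$ fails.

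\subsection{Upper bounds}

\begin{thm}\label{T3}
Let $n\ge2$ and $1<\alpha<\infty$. If $p$ is admissible and $\delta_\alpha(p)\le1$, then the extremizer $p_*$ constructed in Theorem~\ref{T2} satisfies
\begin{equation}\label{hel}
\|\sqrt p-\sqrt{p_*}\|_2^2+\frac{\|\nabla p^{\alpha/2}-\nabla p_*^{\alpha/2}\|_2^2}{\|\nabla p_*^{\alpha/2}\|_2^2}\le C_{\alpha,n}\,\omega_\alpha(\delta_\alpha(p)).
\end{equation}
\end{thm}

\begin{IEEEproof}
Let $u$ be normalized, with $0<\delta\le1$. As before, $\varepsilon^2\le C\delta$. By \eqref{F}, it suffices to prove $\int_{\{r>r_0\}}z^2\le C\omega_\alpha(\delta)$.

Work on a ray as in Lemma~\ref{Lray}, and let $Z^2=\int_{r_0}^\infty z^2r^mdr<\infty$. On $[r_0,R]$ put
\[
v=u^{1-\gamma},\quad V=U^{1-\gamma}\asymp d,\quad \xi=v-V,\quad \psi=\min\{|\xi|,V/2\},\quad K=\max_{[r_0,R]}\xi_+ .
\]
Then $z=v^{s/2}-V^{s/2}$. Where $\xi\le V/2$, we have $|z|\le Cd^{s/2-1}\psi$. Where $\xi>V/2$, we have $d\le CK$ and $z^2\le(3K)^s$. For $r>R$ we use \eqref{ext} with $u(R\sigma)^{1+\gamma}\le K^{s+1}$. Together these give
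\begin{equation}\label{Z}
Z^2\le C\Big(\int_{r_0}^Rd^{s-2}\psi^2dr+K^{s+1}+\beta^2\Big).
\end{equation}

Where $u>0$, the definition of $F$ gives $\xi'=(1-\gamma)(v^{-s/2}F\cdot\hat x-b\xi)$. Since $b\ge0$,
\begin{equation}\label{xi}
|\xi|'\le v^{-s/2}|F|\quad\text{where }u>0 .
\end{equation}
The function $\psi$ is locally absolutely continuous on $[r_0,R)$. On $\{\psi<V/2\}$ we have $v>V/2$. Almost everywhere on $\{\psi=V/2\}$ we have $\psi'=V'/2<0$. Also $|\xi(r_0)|\le C|w(r_0\sigma)|\le C\beta$. Hence
\begin{equation}\label{psi}
\psi(r)\le C\beta+C\int_{r_0}^r(R-t)^{-s/2}|F|\,dt,\qquad \psi\le Cd .
\end{equation}

For $s>1$ we apply Hardy's inequality, Lemma~\ref{Lknown}(iv), to \eqref{psi}. For $s\le1$ we use $\psi\le Cd$ on $\{d<\sqrt\delta\}$. On the remaining set, the Cauchy--Schwarz inequality gives $\psi^2\le C\beta^2\log(1/d)$ if $s=1$, and $\psi\le C\beta$ if $s<1$. Thus
\begin{equation}\label{hardy}
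\int_{r_0}^Rd^{s-2}\psi^2dr\le C\begin{cases}\beta^2,&s>1,\\ \delta+\beta^2\log^2(2+1/\delta),&s=1,\\ \delta^{(s+1)/2}+\beta^2\delta^{(s-1)/2},&s<1.\end{cases}
\end{equation}

It remains to bound $K$. If $s<1$, then \eqref{xi} on $\{v>V\}$ gives $K\le C\beta$. So $K^{s+1}$ also obeys the last bound in \eqref{hardy}.

If $s\ge1$, then on $\{\xi>0\}$ we have $v^{-s/2}\xi^s\le v^{s/2-1}\xi\le Cz$. By \eqref{xi}, $(\xi_+^{s+1})'\le C|z||F|$. At $r_0$ we have $\xi_+^{s+1}\le\xi_+^2+\xi_+^{s+2}\le Cw^2$, because $\xi_+\le|w|^{1-\gamma}$ and $(1-\gamma)(s+2)=2$. Therefore $K^{s+1}\le C\beta^2+C\beta Z$. The term $\beta Z$ is absorbed in \eqref{Z} by Young's inequality.

In every case $Z^2$ obeys the bound in \eqref{hardy}. Integrating over $\sigma$ and using $\int\beta^2\le C\delta$ from \eqref{beta} proves the theorem.
\end{IEEEproof}

\subsection{Optimality}

\begin{thm}\label{T4}
Let $n\ge2$ and $1<\alpha<\infty$. There are $c>0$ and two sequences of admissible densities, with positive deficits tending to zero, that have the following properties.

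\textup{(i)} Along the first sequence, each term on the left of \eqref{main} is at least $c\,\delta_\alpha(p)$ for every extremizer $p_*$.

\textup{(ii)} Along the second sequence, each term on the left of \eqref{hel} is at least $c\,\omega_\alpha(\delta_\alpha(p))$ for every extremizer $p_*$. The gradient bound persists if $p_*^{\alpha/2}$ is replaced by any positive multiple.
\end{thm}

\begin{IEEEproof}
Our examples will be even and nonincreasing in each $|x_i|$. Steiner symmetrization in the coordinate directions fixes them and centers $p_*$. It commutes with powers and contracts $L^1$ and $L^2$ distances. So, except for the gradient term, we may assume that $p_*$ is radial. Let $\tilde p$ be $p$ with $x_1$ and $x_2$ exchanged. By the triangle inequality, the $L^1$ or $L^2$ distance from a power of $p$ to any radial function is at least half its distance to the same power of $\tilde p$. The denominators in \eqref{main} and \eqref{hel} are harmless, since they stay bounded whenever the quotients are small.

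\emph{Step 1: Linear images.} Let $A_t=\operatorname{diag}(e^t,e^{-t},1,\dots,1)$, $u(x)=U(A_tx)$ and $p=u^{2\gamma}/M(U)$, where $t\downarrow0$. Then $\delta=(e^{2t}+e^{-2t}-2)/n\asymp t^2$, and $\tilde p$ corresponds to $-t$. Differentiating in $t$ on a compact subset of $B_R$ gives
\[
\|p-\tilde p\|_1\ge ct,\qquad \|p^{\alpha/2}-\tilde p^{\alpha/2}\|_2\ge ct,\qquad \|\sqrt p-\sqrt{\tilde p}\|_2\ge ct .
\]
This proves (i), and the Hellinger bound for $\alpha<3$.

Next consider the set where $x_2^2-x_1^2\ge\frac34r^2$ and $R<r<(1+t/4)R$. Its measure is comparable to $t$. On it, $|A_{-t}x|>R$ and $|A_tx|\le(1-t/4)R$. So $\tilde p=0$ and $p\ge ct^s$ there. Thus $\|\sqrt p-\sqrt{\tilde p}\|_2^2\ge ct^{1+s}$, which is the Hellinger bound for $\alpha>3$.

\emph{Step 2: The order $\alpha=3$.} Fix $0\ne\vartheta\in C_c^\infty(1,2)$. For large $\Lambda$, let $t=e^{-3\Lambda}$ and define in $B_R$
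\[
\phi(x)=t\sqrt\Lambda\;\vartheta\Big(\frac{\log(1/d)}\Lambda\Big)\frac{x_1^2-x_2^2}{r^2},\qquad V=U^{2/3},\qquad u=(V+\phi)^{3/2}.
\]
Extend $u$ by zero. On the support of $\phi$ we have $e^{-2\Lambda}<d<e^{-\Lambda}$, so $|\phi|=o(V)$ and $|\partial_i\phi|\le o(1)|x_i|$ uniformly. Hence $u$ has the required monotonicity, and $u\to U$ in $H^1$. Direct integration gives
\[
\int_{B_R}(V|\nabla\phi|^2+\phi^2)\le Ct^2,\qquad \int_{B_R}\phi^2/V\asymp t^2\Lambda^2 .
\]
Since $\phi$ is odd under the exchange of $x_1$ and $x_2$, we have $M(u)=M(U)$ and $L(u)=L(U)+3\int V\phi^2$. Also $F=u^{1/3}(\frac32\nabla\phi+b\phi\hat x)$ and $|w|\le C|\phi|$. So \eqref{id} gives $D(u)-D(U)\le Ct^2$, and $\delta\le Ct^2$. For $p=(V+\phi)/M(U)$ it follows that
\[
\|\sqrt p-\sqrt{\tilde p}\|_2^2\ge c\int_{B_R}\phi^2/V\ge ct^2\Lambda^2\ge c\,\omega_3(\delta).
\]
In particular $p$ is not an extremizer, so $\delta>0$.

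\emph{Step 3: Gradients.} Take $u$ from Step 1 if $\alpha\ne3$, and from Step 2 if $\alpha=3$. Let $\widetilde U=AU(\lambda\,\cdot+y)$ and $\eta=\|\nabla u-\nabla\widetilde U\|_2/\|\nabla\widetilde U\|_2$. We need only consider sequences with $\eta\to0$. Then $\nabla\widetilde U\to\nabla U$ in $L^2$. This forces $(A,\lambda,y)\to(1,1,0)$, since $\nabla\widetilde U$ would tend weakly to zero if $(\lambda,y)$ left every compact subset of $(0,\infty)\times\R^n$. All supports therefore lie in a fixed ball, and Poincar\'e's inequality gives $\|u-\widetilde U\|_2\le C\eta$. For $\alpha<3$, Step 1 now gives $\eta\ge ct$.

For $\alpha\ge3$, apply to both functions the symmetry taking $\widetilde U$ to $U$. Then $D(u)-D(U)$ and $L(u)-L(U)$ are $O(\eta)$. Solving $\cQ_\gamma(u)=(1+\delta)S_\gamma$ for $M$ gives
\[
\cE(u)=D-L+(1+\delta)^\kappa S_\gamma^\kappa L^{\kappa+\gamma}D^{-\kappa}.
\]
When $\delta=0$, the right side is stationary in $(D,L)$ at $(D(U),L(U))$, by \eqref{norm}. Hence $\cE(u)-\cE(U)\le C(\delta+\eta^2)$. By \eqref{id}, $\|F\|_2^2$ obeys the same bound. By \eqref{F}, so does $\|z\|_2^2$. Normalizing $u^\gamma$ and $U^\gamma$ in $L^2$, we obtain
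\[
c\,\omega_\alpha(\delta)\le\|\sqrt p-\sqrt{p_*}\|_2^2\le C(\delta+\eta^2).
\]
Since $\delta=o(\omega_\alpha(\delta))$, it follows that $\eta^2\ge c\,\omega_\alpha(\delta)$.
\end{IEEEproof}

\section{Concluding remarks}\label{S5}

For $n\ge2$ and $1<\alpha<\infty$, we have identified the constant and the equality cases of \eqref{iso}, together with its optimal stability rates in four distances. Theorem~\ref{T1} also supplies, for all these orders, the constant $r_{\alpha,n}$ in the Cram\'er--Rao and entropy power inequalities of \cite{WY}. Our proof gives no value for $C_n$ and no bound on its growth with $n$.

\appendix[Useful known results]

\begin{lem}\label{Lknown}
\textup{(i) (Lieb \cite{Lieb}.)} Let $u_k$ be bounded in $H^1(\R^n)$, with $\inf_k|\{|u_k|>\eta\}|>0$ for some $\eta>0$. Then a subsequence of suitable translates has a nonzero weak limit.

\textup{(ii) (P\'olya--Szeg\H o; Brothers and Ziemer \cite{BZ}.)} Let $0\le u\in H^1(\R^n)$ have symmetric decreasing rearrangement $u^*$. Then $D(u^*)\le D(u)$. If equality holds and $\{\nabla u^*=0,\ 0<u^*<\operatorname{ess\,sup}u\}$ has measure zero, then $u$ is a translate of $u^*$.

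\textup{(iii) (Dolbeault et al.\ \cite{DEFFL}.)} There is $c>0$ such that, whenever $f\in H^1(\R^n)$, $\|f\|_2=1$ and $f^2\log f^2\in L^1$,
\[
\int|\nabla f|^2+h(f^2)-n-\frac n2\log\pi\ge c\inf_{A\in\R,\ y\in\R^n}\big\|f-Ae^{-|\cdot-y|^2/2}\big\|_2^2 .
\]

\textup{(iv) (Hardy.)} For $s>1$ and $f\ge0$,
\[
\int_0^\infty y^{s-2}\Big(\int_y^\infty f\Big)^2dy\le\frac4{(s-1)^2}\int_0^\infty y^sf(y)^2dy .
\]
\end{lem}

Statement (iii) is the Gaussian logarithmic Sobolev stability estimate of \cite{DEFFL}, rewritten for Lebesgue measure. It extends from compactly supported $f$ to the stated class by cutoff.

\end{document}
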